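\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bi}{\mathbf i}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{thmoneprime}{Theorem $1'$}
\newtheorem*{thmtwoprime}{Theorem $2'$}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp Thresholds for Rank U-Statistics\\ under Near-Epoch Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper determines how much near-epoch dependence a rank $U$-statistic can tolerate. The data have bounded marginal densities and are $L_2$-near-epoch dependent on an i.i.d.\ base at rate $\nu_m$, but need not be stationary. Rank $U$-statistics of any fixed order and dimension are shown to be asymptotically linear when $\nu_m=o(m^{-1/2})$ and, if non-degenerate, asymptotically normal when $\sum_m\nu_m/\sqrt m<\infty$. For $\nu_m=m^{-\zeta}$, this lowers a recent requirement for Kendall's tau and Spearman's rho from $\zeta>2$ to $\zeta>1/2$, the threshold for a sample mean. Stationary examples show that the first condition is sharp among regularly varying rates and the second among all monotone rates. For regularly varying rates of negative index, the exact order of the worst-case bias is also obtained. It is attained by a process whose observations coalesce over time, and at $\zeta=1$ it is $(\log n)^{3/2}/n$.
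\end{abstract}

\section{Introduction}
Kendall's tau and Spearman's rho are $U$-statistics built from signs of differences. Under near-epoch dependence (NED), each observation lies within $L_2$-distance $\nu_m$ of a function of $m+1$ neighbouring innovations. An arbitrarily small approximation error can reverse a sign, so limit theorems for these statistics have required much faster approximation than limit theorems for sample means.

Tsyawo (2026) makes this cost explicit. That paper converts $\nu_m$ into a kernel approximation rate $\rho_m$ and proves a central limit theorem (CLT) when $\rho_m=O(m^{-\eta})$ with $\eta>1$. For rank kernels it obtains $\rho_m=\nu_m^{1/2}$, assuming that pairwise differences have bounded conditional densities near zero. With $\nu_m=m^{-\zeta}$, the requirement is therefore $\zeta>2$. Its Example 2.1 presents this as a balance between the roughness of the kernel and the memory of the data. The question studied here is how much of that balance is necessary for rank kernels. Relaxing the condition on $\eta$ cannot settle it, since even $\eta>1/2$ would give only $\zeta>1$.

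The answer is that the discontinuity does not move the threshold at all. The main device is to count reversed signs between two blocks of dates rather than between two dates. Many signs can be reversed cheaply only if the observations within a block already form tight clusters. Such clusters must themselves have been created at shorter lags. This yields a recursion over dyadic lags, and a coalescing process shows that the recursion can be saturated.

The closest earlier work treats more general kernels or more general bases at faster rates. Denker and Keller (1986) and Borovkova, Burton and Dehling (2001) study functionals of absolutely regular processes under continuity conditions on the kernel. Dehling, Vogel, Wendler and Wied (2017) treat Kendall's tau under NED in probability and a Lipschitz distribution function. Verified through Chebyshev's inequality, their Assumption 2.2 requires $\zeta>9$. Beutner and Z\"ahle (2012) start from weak convergence of a weighted empirical process. For functions of i.i.d.\ innovations, Hsing and Wu (2004) study weighted $U$-statistics, and Giraudo (2021) combines finite-window telescoping with Hoeffding decompositions, an idea also used below. Jirak and Wu (2026) give Berry--Esseen bounds for order-$2$ kernels that are separately Lipschitz, which excludes signs. For partial sums, the exponent $1/2$ is classical (de Jong, 1997). The summability condition below is the NED counterpart of the condition of Maxwell and Woodroofe (2000), whose optimality for sums is due to Peligrad and Utev (2005).

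There are three contributions. The first is a bound on the bias and on the Hoeffding remainder, for bounded kernels that are Lipschitz apart from comparisons between observations. It needs only marginal density bounds, and it extends the CLT and Bartlett HAC inference to every $\zeta>1/2$. The second is a stationary process that attains the bias bound at all sample sizes, for any regularly varying rate of negative index. At $\zeta=1/2$, it makes Kendall's tau asymptotically biased on the $\sqrt n$ scale, although the first-order projection is a martingale difference sequence. The third is a simpler example showing that the summability condition cannot be weakened, even under the conditional density assumption of Tsyawo (2026).

Section \ref{sec:two} presents the results for Kendall's tau, and Section \ref{sec:k} passes to general kernels. Section \ref{sec:hac} treats variance estimation, and Section \ref{sec:end} concludes. All proofs are in the supplement.

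\paragraph{Notation:} $\|\cdot\|_p$ is the $L_p$ norm, $\V$ is variance, $[n]:=\{1,\ldots,n\}$, $B(x,\rho):=[x-\rho,x+\rho]$ and $\sign(0):=0$. Positive constants $c$ and $C$ may differ from line to line, and $x_n\asymp y_n$ means $cy_n\le x_n\le Cy_n$. Sums over $2^l\le n$ start at $l=0$.

\section{Order-2 Theory}\label{sec:two}

\subsection{Near-epoch dependence}
Let $\{\mathcal E_t\}_{t\in\mathbb Z}$ be i.i.d., and put $\mathcal F_{i,m}:=\sigma(\mathcal E_t:i-\lfloor m/2\rfloor\le t\le i+\lceil m/2\rceil)$. The sampling assumption is that of Tsyawo (2026), with the rate taken positive and monotone at no loss of generality.

\begin{assumption}[Near-epoch dependence]\label{ass:ned}
The observations are $W_i=\Psi_i((\mathcal E_{i+t})_{t\in\mathbb Z})\in\mathbb R^d$ for measurable maps $\Psi_i$, and $\|W_i-\E[W_i\mid\mathcal F_{i,m}]\|_2\le\nu_m$ for all $i,m\ge1$, where $\nu_m>0$ is non-increasing and tends to zero.
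\end{assumption}

\noindent The results are governed by
\[
\Lambda_n=\Lambda_n(\nu):=\Big(1+\sum_{2^l\le n}(2^l\nu_{2^l})^{2/3}\Big)^{3/2}.
\]

In this section $W_i=(X_i,Y_i)$ has law $P_i$, and $\varphi(w,w'):=\sign(x-x')\sign(y-y')$. Kendall's statistic is
\[
U_{n,2}:=\frac1{n(n-1)}\sum_{i\ne j}\varphi(W_i,W_j).
\]
Let $\theta_n$ be the average of $\theta_{ij}:=\iint\varphi\,dP_i\,dP_j$ over $i\neq j$. The first-order projection and the Hoeffding remainder are
\[
g_{n,i}(w):=\frac1{n-1}\sum_{j\ne i}\Big(\int\varphi(w,\cdot)\,dP_j-\theta_{ij}\Big),\qquad
R_{n,2}:=U_{n,2}-\theta_n-\frac2n\sum_{i=1}^ng_{n,i}(W_i).
\]
Put $\sigma_n^2:=\V[n^{-1/2}\sum_ig_{n,i}(W_i)]$. For identically distributed data, $\theta_n$ is the population Kendall's tau.

\begin{theorem}[Upper bounds]\label{thm:upper}
Suppose Assumption \ref{ass:ned} holds and the densities of $X_i$ and of $Y_i$ are bounded uniformly in $i$. Then:
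\begin{enumerate}
\item[(a)] $|\E U_{n,2}-\theta_n|\le C\Lambda_n/n$.
\item[(b)] $\|R_{n,2}\|_{6/5}\le Cn^{-1}\sum_{2^l\le n}\Lambda_{2^l}$, which is $o(n^{-1/2})$ if $\nu_m=o(m^{-1/2})$. If $\nu_m=O(m^{-\zeta})$ with $\zeta>1$, then $\|R_{n,2}\|_{6/5}=O(n^{-1})$.
\item[(c)] If $\sum_m\nu_m/\sqrt m<\infty$, then $\sigma_n=O(1)$ and $U_{n,2}-\theta_n=O_p(n^{-1/2})$. If also $\liminf_n\sigma_n>0$, then $(2\sigma_n)^{-1}\sqrt n\,(U_{n,2}-\theta_n)\xrightarrow{d}\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

\noindent No joint or conditional density is needed. The copula may be singular, and observations at different dates may tie.

\subsection{Lower bounds}
The next theorem gives the main construction. A sequence is regularly varying with index $-\zeta$ if $a_{\lfloor xm\rfloor}/a_m\to x^{-\zeta}$ for every $x>0$.

\begin{theorem}[A process with maximal bias]\label{thm:lower}
Let $(a_m)$ be positive, non-increasing and regularly varying with index $-\zeta<0$. There is a strictly stationary process satisfying Assumption \ref{ass:ned} with $\nu_m=Ca_m$ and having the following properties. The $Y_i$ are i.i.d., each $W_i$ is uniform on $[0,1]^2$, so that $\theta_n=0$, and there are almost surely no ties. Moreover:
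\begin{enumerate}
\item[(a)] $\E U_{n,2}\ge c\Lambda_n(a)/n$ for all $n\ge2$.
\item[(b)] If $\zeta\ne1$, then $\Prob(R_{n,2}\ge c\Lambda_n(a)/n)\ge c$ for all $n\ge2$.
\item[(c)] The projections $g_{n,i}(W_i)=(2X_i-1)(2Y_i-1)$ are martingale differences, and $2n^{-1/2}\sum_ig_{n,i}(W_i)\xrightarrow{d}\mathcal N(0,4/9)$. Nevertheless, for $a_m=m^{-1/2}$ the sequence $\sqrt n\,U_{n,2}$ is tight and each of its limit laws has a strictly positive mean.
\end{enumerate}
\end{theorem}

\noindent For $\zeta<1$ one has $\Lambda_n(a)/n\asymp a_n$. Among these rates, $\nu_m=o(m^{-1/2})$ is therefore exactly what guarantees $R_{n,2}=o_p(n^{-1/2})$. Part (c) shows that the failure can occur with a serially uncorrelated projection.

The exponent $2/3$ in $\Lambda_n$ has a simple origin. Suppose that a block of $m$ observations consists of clusters of size $T$, and merge the clusters of two such blocks whenever they lie within distance $\delta$. An observation moves with probability about $m\delta/T$, so the squared $L_2$ cost is $m\delta^3/T$. A budget of $\nu_m^2$ then raises $T$ by $m\delta=(m\nu_m)^{2/3}T^{1/3}$. Hence it is $T^{2/3}$ that grows additively over dyadic $m$.

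The second example concerns the linear term.

\begin{theorem}[Necessity of summability]\label{thm:sum}
Let $a_m>0$ be non-increasing and tend to zero, with $\sum_ma_m/\sqrt m=\infty$. There is a strictly stationary process satisfying the assumptions of Theorem \ref{thm:upper} with $\nu_m=a_m$, for which $\theta_n=0$ and $\sqrt n\,|U_{n,2}|\xrightarrow{p}\infty$. For $V\in\{X,Y\}$, $i\ne j$ and $m\ge1$, the difference $V_i-V_j$ has a smooth conditional density, bounded by one, given $W_j$ and $V_i-\E[V_i\mid\mathcal F_{i,m}]$.
\end{theorem}

\noindent The last property is the crossing-density condition of Tsyawo (2026).

\begin{example}[Polynomial rates]\label{ex:poly}
For processes as in Theorem \ref{thm:upper} with $\nu_m=O(m^{-\zeta})$, the worst-case orders are as follows.
\begin{center}\upshape
\begin{tabular}{llll}
\toprule
Rate & Bias & $\|R_{n,2}\|_{6/5}$ & Non-degenerate CLT\\
\midrule
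$0<\zeta\le1/2$ & $n^{-\zeta}$ & $n^{-\zeta}$ & can fail\\
$1/2<\zeta<1$ & $n^{-\zeta}$ & $n^{-\zeta}$ & holds\\
$\zeta=1$ & $(\log n)^{3/2}/n$ & between $(\log n)^{3/2}/n$ and $(\log n)^{5/2}/n$ & holds\\
$\zeta>1$ & $n^{-1}$ & $n^{-1}$ & holds\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\section{Order-$k$ Theory}\label{sec:k}
Fix $k\ge2$ and a finite set $\mathcal Q$ of functions $\mathbb R^d\to\mathbb R$. The \emph{pattern} of $(w_1,\ldots,w_k)$ is the array of all $\sign(q(w_a)-q'(w_b))$ with $a\ne b$ and $q,q'\in\mathcal Q$.

\begin{assumption}[Comparison kernel]\label{ass:kernel}
For some $K<\infty$:
\begin{enumerate}
\item[(a)] each $q\in\mathcal Q$ is $K$-Lipschitz, and each $q(W_i)$ has a density bounded by $K$;
\item[(b)] $|\varphi|\le K$, and $|\varphi(w_1,\ldots,w_k)-\varphi(w_1',\ldots,w_k')|\le K\sum_a\|w_a-w_a'\|$ whenever the two tuples have the same pattern.
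\end{enumerate}
\end{assumption}

\noindent Taking $\mathcal Q$ to be the coordinate maps covers every kernel that depends only on coordinatewise ranks. The choice $\{w,-w\}$ covers the Wilcoxon signed-rank kernel. Coordinates and their translates cover the correlation integral in the maximum norm. Comparisons with a fixed constant, as in the sign test, are not covered.

Let $\varphi$ be symmetric. Let $U_{n,k}$ and $\theta_n$ be the averages, over tuples $\bi=(i_1,\ldots,i_k)$ of distinct indices in $[n]$, of $\varphi(W_\bi)$ and of $\theta_\bi:=\int\varphi\,dP_{i_1}\cdots dP_{i_k}$. Let $\varphi_{\bi,a}(w_a)$ be the integral of $\varphi-\theta_\bi$ over all coordinates except the $a$-th, and let $g_{n,i}$ be the average of $\varphi_{\bi,1}$ over tuples with $i_1=i$. Define $\sigma_n^2$ as before, and put
\[
R_{n,k}:=U_{n,k}-\theta_n-\frac kn\sum_{i=1}^ng_{n,i}(W_i).
\]

\begin{thmoneprime}[Order-$k$ upper bounds]
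Under Assumptions \ref{ass:ned} and \ref{ass:kernel}, parts (a)--(c) of Theorem \ref{thm:upper} hold for $U_{n,k}$ and $R_{n,k}$, with $k\sigma_n$ in place of $2\sigma_n$. The constant $C$ depends only on $k$, $K$ and $\#\mathcal Q$.
\end{thmoneprime}

Spearman's statistic $U_{n,3}$ uses the symmetrisation of $3\sign(x_1-x_2)\sign(y_1-y_3)$. The bounds are sharp for it too.

\begin{thmtwoprime}[Lower bounds for Spearman's rho]
Theorem \ref{thm:lower} without part (c), and Theorem \ref{thm:sum}, remain true for $U_{n,3}$ and $R_{n,3}$, $n\ge3$.
\end{thmtwoprime}

\begin{remark}
For a bounded Lipschitz kernel, the crossing terms in \eqref{eq:box} vanish, and the same proof bounds the bias by $Cn^{-1}(1+\sum_{2^l\le n}2^l\nu_{2^l})$. For $\nu_m=m^{-\zeta}$, this has the order in Example \ref{ex:poly} unless $\zeta=1$, where it is $(\log n)/n$. The additional factor $\sqrt{\log n}$ at $\zeta=1$ is thus caused by the discontinuity.
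\end{remark}

\section{Feasible Inference}\label{sec:hac}
Let $\hat g_i$ be the average of $\varphi(W_\bi)-U_{n,k}$ over tuples with $i_1=i$. For an integer bandwidth $h_n$, the Bartlett version of the estimator in Dehling et al.\ (2017) and Tsyawo (2026) is
\[
\hat\sigma_n^2:=\frac1n\sum_{i,j\in[n]}\Big(1-\frac{|i-j|}{h_n}\Big)_+\hat g_i\hat g_j .
\]

\begin{theorem}[Consistent estimation of $\sigma_n^2$]\label{thm:hac}
Suppose Assumptions \ref{ass:ned} and \ref{ass:kernel} hold, $\sum_m\nu_m/\sqrt m<\infty$, and $\theta_\bi=\theta$ does not depend on $\bi$. If $h_n\to\infty$ and $h_n\Lambda_n/n\to0$, then $\hat\sigma_n^2-\sigma_n^2\xrightarrow{p}0$.
\end{theorem}

\noindent Here $\Lambda_n=o(\sqrt n)$, so every diverging $h_n=O(\sqrt n)$ is admissible. Under a common $\theta$, Wald inference is therefore valid throughout the range of the CLT.

\section{Conclusion}\label{sec:end}
With bounded marginal densities and an i.i.d.\ base, non-degenerate rank $U$-statistics are asymptotically normal under the same approximation exponent as sample means. Kendall's tau and Spearman's rho show that this exponent cannot be lowered, and that the worst-case bias has order $\Lambda_n/n$ at regularly varying rates of negative index. One entry of Example \ref{ex:poly} is not settled: at $\zeta=1$, the norm of the remainder is determined only up to a factor $\log n$. Mixing bases and unbounded kernels are not treated.

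\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Berkes, I., H\"ormann, S., and Schauer, J. (2009). Asymptotic results for the empirical process of stationary sequences. \emph{Stochastic Process. Appl.}, 119, 1298--1324.

Beutner, E., and Z\"ahle, H. (2012). Deriving the asymptotic distribution of U- and V-statistics of dependent data using weighted empirical processes. \emph{Bernoulli}, 18, 803--822.

Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.}, 12, 788--792.

Borovkova, S., Burton, R., and Dehling, H. (2001). Limit theorems for functionals of mixing processes with applications to U-statistics and dimension estimation. \emph{Trans. Amer. Math. Soc.}, 353, 4261--4318.

de Jong, R. M. (1997). Central limit theorems for dependent heterogeneous random variables. \emph{Econometric Theory}, 13, 353--367.

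Dehling, H., Vogel, D., Wendler, M., and Wied, D. (2017). Testing for changes in Kendall's tau. \emph{Econometric Theory}, 33, 1352--1386. arXiv:1203.4871.

Denker, M., and Keller, G. (1986). Rigorous statistical procedures for data from dynamical systems. \emph{J. Stat. Phys.}, 44, 67--93.

Gardner, M. (1974). On the paradoxical situations that arise from nontransitive relations. \emph{Scientific American}, 231(4).

Giraudo, D. (2021). Limit theorems for U-statistics of Bernoulli data. \emph{ALEA}, 18, 793--828.

Hsing, T., and Wu, W. B. (2004). On weighted U-statistics for stationary processes. \emph{Ann. Probab.}, 32, 1600--1631.

Jirak, M., and Wu, W. B. (2026). Uniform and nonuniform Berry--Esseen bounds for Studentized sums and U-statistics under weak dependence. arXiv:2612.09246.

Keane, M., and Smorodinsky, M. (1977). A class of finitary codes. \emph{Israel J. Math.}, 26, 352--371.

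Maxwell, M., and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.}, 28, 713--724.

Orey, S. (1958). A central limit theorem for $m$-dependent random variables. \emph{Duke Math. J.}, 25, 543--546.

Peligrad, M., and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.}, 33, 798--815.

Tsyawo, E. S. (2026). Limit theory for U-statistics under clustered and weakly dependent data. arXiv:2608.18443.
\par}

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}\Large\bf Supplementary Material\end{center}

Section \ref{app:cross} bounds the number of reversed signs between two blocks. Section \ref{app:upper} deduces Theorem $1'$, which contains Theorem \ref{thm:upper}. Section \ref{app:lower} constructs the examples, and Section \ref{app:hac} proves Theorem \ref{thm:hac}.

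\section{Block-Crossing Machinery}\label{app:cross}

\subsection{Couplings and dyadic blocks}
Multiplying every $q\in\mathcal Q$ by $K$ leaves patterns unchanged, so assume that each $q(W_i)$ has density at most one. Put
\[
e_l:=\nu_{2^l},\quad b_l:=2^le_l,\quad S_l:=1+\sum_{j\le l}b_j^{2/3},\quad t_l:=2^{-l}S_l^{3/2},\quad u_l:=e_l^{2/3}t_l^{1/3}.
\]
Then $\Lambda_{2^l}=2^lt_l$, $e_l\le u_l\le t_l$ and $e_{l-1}\le2t_l$.

The following coupling is as in Berkes, H\"ormann and Schauer (2009). Give each date $i$ its own independent copy of the base sequence. Define $W_i^{[l]}$ by evaluating $\Psi_i$ on the original innovations inside the window of $\mathcal F_{i,2^l}$ and on that copy outside it. Put $W_i^{[\infty]}:=W_i$. The variables $W_i^{[l]}$ and $W_i$ have the same conditional law given $\mathcal F_{i,2^l}$. Hence $W_i^{[l]}\sim P_i$ and
\begin{equation}\label{eq:couple}
\|W_i^{[l]}-W_i^{[l']}\|_2\le4e_l\qquad(l\le l'\le\infty).
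\end{equation}

An \emph{$l$-block} is a set $\{(s-1)2^l+1,\ldots,s2^l\}$. Two $l$-blocks are \emph{separated} if they are neither equal nor adjacent. The \emph{data} of an $l$-block $I$ are the variables $W_i^{[j]}$ with $i\in I$ and $j\le l$. The data of separated blocks depend on disjoint sets of independent innovations.

The \emph{level} of a tuple of dates is the largest $l$ for which its entries lie in pairwise separated $l$-blocks, or $-1$ if there is no such $l$. Separation at scale $l$ implies separation at every smaller scale.

A \emph{block measure of level $l$} is the empirical distribution $\mu$ of $(q(W_i^{[l']}))_{i\in I}$, for any $l$-block $I$, any $q\in\mathcal Q$ and any $0\le l'\le\infty$. Write $\mu f:=\int f\,d\mu$ and
\[
f_{x,\rho}(y):=\min\{1,(2-|y-x|/\rho)_+\},
\]
so that $\mu(B(x,\rho))\le\mu f_{x,\rho}$ and $\E\mu f_{x,\rho}\le3\rho$. A \emph{packing} is a countable family $f_s=f_{z_s,\rho_s}$ such that the sets $\{f_s>0\}$ are disjoint. Its \emph{length} is $\sum_s\rho_s$. Define
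\[
v_l:=\sup\sum_s\V[\mu f_s],
\]
where the supremum is over all block measures of level $l$ and all packings. Since $\sum_s\mu f_s\le1$, one has $v_l\le1$.

\subsection{Clustering within a block}
The first lemma shows that $v_l$ controls the mass of an interval whose radius may depend on the data.

\begin{lemma}[Adaptive radii]\label{lem:radius}
Let $\mu$ be a block measure of level $l$, and let $e,t>0$ with $t\ge v_l$. Let $x$ be a random variable that is independent of $\mu$ and has density at most one. Let $r\ge0$ be any random variable with $\|r\|_2\le e$, and put $\Gamma(\mu,x,r):=\sup_{\rho>0}\min(1,r/\rho)\,\mu(B(x,\rho))$. Then:
\begin{enumerate}
\item[(a)] $\|\mu(B(x,\delta))\|_2\le3\delta+2\sqrt{\delta t}$ for every $\delta>0$;
\item[(b)] $\E\mu(B(x,r))\le\E\Gamma(\mu,x,r)\le C(e+e^{2/3}t^{1/3})$;
\item[(c)] $\|\mu(B(x,r))\|_{6/5}\le C(e+\sqrt{et})$.
\end{enumerate}
\end{lemma}

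\begin{proof}
Let $D_\rho(y):=|\mu f_{y,\rho}-\E\mu f_{y,\rho}|$. For each $y$, the family $(f_{y+4s\rho,\rho})_{s\in\mathbb Z}$ is a packing. By independence and the density bound,
\[
\E D_\rho(x)^2\le\int_0^{4\rho}\sum_{s\in\mathbb Z}\V[\mu f_{y+4s\rho,\rho}]\,dy\le4\rho t .
\]
Since $\mu(B(x,\rho))\le3\rho+D_\rho(x)$, part (a) follows.

For $\delta>0$, put $G:=\sum_{j\ge0}(2^j\delta)^{-2/3}D_{2^j\delta}(x)$, so that $\|G\|_2\le Ct^{1/2}\delta^{-1/6}$. Rounding $\rho$ up to the form $2^j\delta$ gives
\begin{equation}\label{eq:envelope}
\mu(B(x,\rho))\le6\rho+2\rho^{2/3}G\qquad\text{for all }\rho\ge\delta .
\end{equation}
Hence $\Gamma\le\mu(B(x,\delta))+6r+2r\delta^{-1/3}G$, and Cauchy--Schwarz gives $\E\Gamma\le2\delta+6e+Ce\sqrt{t/\delta}$. Taking $\delta=e^{2/3}t^{1/3}$ proves the second inequality in (b). The first holds because $\Gamma\ge\mu(B(x,r))$ when $r>0$, while $\mu(\{x\})=0$ a.s.

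For (c), apply \eqref{eq:envelope} with $\delta=e$ and $\rho=r+e$, and use $\|\rho^{2/3}G\|_{6/5}\le\|\rho\|_2^{2/3}\|G\|_2$.
\end{proof}

\begin{lemma}[Clustering recursion]\label{lem:pack}
One has $v_l\le Ct_l$. Moreover, for a block measure $\mu$ of level $l$ and a packing of length $\ell$,
\begin{equation}\label{eq:short}
\sum_s\V[\mu f_s]\le C2^{-l}\Big(\ell+\sum_{j<l}2^j\min(\ell,u_j)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be built from $y_i:=q(W_i^{[l']})$, $i\in I$. Put $\Pi(y,y'):=\sum_sf_s(y)f_s(y')$. Then $\sum_s\V[\mu f_s]=4^{-l}\sum_{i,i'\in I}c_{ii'}$, where $c_{ii'}$ is $\E\Pi(y_i,y_{i'})$ minus the same expectation under the product of the marginal laws. Both expectations lie in $[0,\min(1,3\ell)]$, so $|c_{ii'}|\le\min(1,3\ell)$.

\emph{Step 1 (counting pairs).} At most $3\cdot2^l$ pairs in $I\times I$ have level $-1$. The pairs of level $j$, where $0\le j<l$, form at most $3\cdot2^{l-j}$ products $J\times J'$ of separated $j$-blocks, because the two parent blocks must be adjacent.

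\emph{Step 2 (one product).} Fix such a product. If $j\ge l'$, all its $c_{ii'}$ vanish. Otherwise put $x_i:=q(W_i^{[j]})$ and $r_i:=|y_i-x_i|$, so that $\|r_i\|_2\le Ce_j$ and
\[
c_{ii'}=\E[\Pi(y_i,y_{i'})-\Pi(x_i,x_{i'})].
\]
Fix $i\in J$, and consider those $i'\in J'$ with $r_{i'}\le r_i$. Only the indices $s$ with $f_s(x_i)>0$ or $f_s(y_i)>0$ contribute to the difference, and there are at most two. The contribution of $s$ vanishes unless $|x_i-x_{i'}|\le4\rho_s+2r_i$. Its absolute value is at most
\[
\min(1,2r_i/\rho_s)\le\min\{1,10r_i/(4\rho_s+2r_i)\}.
\]
Let $\mu'$ be the empirical distribution of $(x_{i'})_{i'\in J'}$, which is independent of $x_i$. Then
\[
2^{-j}\sum_{i'\in J'}\ind\{r_{i'}\le r_i\}\,|\Pi(y_i,y_{i'})-\Pi(x_i,x_{i'})|\le2\Gamma(\mu',x_i,10r_i).
\]
The pairs with $r_{i'}>r_i$ are treated symmetrically. By Lemma \ref{lem:radius}(b), the average of $|c_{ii'}|$ over $J\times J'$ is at most $C(e_j+e_j^{2/3}v_j^{1/3})$.

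\emph{Step 3 (assembly).} The two steps give
\begin{equation}\label{eq:rec}
2^l\sum_s\V[\mu f_s]\le C\min(1,\ell)+C\sum_{j<l}2^j\min\big(\ell,\,e_j+e_j^{2/3}v_j^{1/3}\big).
\end{equation}
Thus $T:=\max_{j\le l}2^jv_j$ is finite and satisfies
\[
T\le C+C\sum_{j<l}(b_j+b_j^{2/3}T^{1/3})\le CS_l^{3/2}+CS_lT^{1/3}.
\]
It follows that $T\le CS_l^{3/2}$, so $v_l\le Ct_l$. Inserting this bound in \eqref{eq:rec} gives \eqref{eq:short}.
\end{proof}

\subsection{Crossings between two blocks}
Fix separated $l$-blocks $I,I'$ and $q,q'\in\mathcal Q$. Let $F_{l,l'}$ be the fraction of pairs $(i,i')\in I\times I'$ for which
\[
\sign\big(q(W_i^{[l]})-q'(W_{i'}^{[l]})\big)\ne\sign\big(q(W_i^{[l']})-q'(W_{i'}^{[l']})\big).
\]

\begin{lemma}[Crossing bounds]\label{lem:cross}
Uniformly over $I,I',q,q'$:
\begin{enumerate}
\item[(a)] $\E F_{l,\infty}\le Cu_l$ and $\|F_{l,\infty}\|_{6/5}\le C\sqrt{e_lt_l}$.
\item[(b)] For $l\ge1$, $\|F_{l,l-1}\|_2\le Ct_l$. If $\nu_m=O(m^{-\zeta})$ with $\zeta>1$, then $\|F_{l,l-1}\|_2=O(2^{-(1+\varepsilon)l})$ for some $\varepsilon>0$.
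\end{enumerate}
\end{lemma}

\begin{proof}
For $i\in I$, put $x_i:=q(W_i^{[l]})$ and $r_i:=|x_i-q(W_i^{[l']})|$. Define these variables on $I'$ using $q'$. Let $\mu,\mu'$ be the empirical distributions of the $x_i$ over $I,I'$. A changed sign forces $|x_i-x_{i'}|\le2\max(r_i,r_{i'})$. Hence $F_{l,l'}$ is at most
\[
Z:=2^{-l}\sum_{i\in I}\mu'(B(x_i,2r_i))
\]
plus the symmetric term. Part (a) now follows from Lemmata \ref{lem:radius} and \ref{lem:pack}.

For (b), the whole array $(x_i,r_i)_{i\in I}$ is independent of $\mu'$. Put $\psi(B):=\max\{\|\mu(B)\|_2,\|\mu'(B)\|_2\}$. Fix $\lambda\ge6$, let $\delta:=t_l/\lambda$, and define
\[
R(x):=\sup\{\rho\ge\delta:\psi(B(x,\rho))\ge\lambda\rho\},\qquad\sup\emptyset:=0 .
\]
Then $R\le1/\lambda$. Monotonicity of $\psi$ gives $\psi(B(x,R(x)))\ge\lambda R(x)$ and
\begin{equation}\label{eq:stop}
\psi(B(x,\rho))\le\lambda\max\{\rho,R(x)\}\qquad(\rho\ge\delta).
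\end{equation}

Apply Vitali's covering lemma to the intervals $B(x,2R(x))$ with $R(x)>0$. It yields countably many disjoint intervals $B(z_s,2\rho_s)$, with $\rho_s=R(z_s)$, such that every interval of the family meets a selected one of at least half its radius. Consequently
\[
R\le\bar R:=\sum_s2\rho_s\ind_{B(z_s,6\rho_s)},\qquad\|\mu\bar R\|_2\le12\lambda\sum_s\rho_s^2,
\]
where the second bound uses \eqref{eq:stop}. The functions $f_s:=f_{z_s,\rho_s}$ form a non-random packing. With $V_s:=\V[\mu f_s]+\V[\mu'f_s]$,
\[
\lambda\rho_s\le\psi(B(z_s,\rho_s))\le3\rho_s+V_s^{1/2},\qquad\text{so}\qquad\lambda^2\rho_s^2\le4V_s .
\]

Bound the summands of $Z$ with $2r_i<\delta$ by $\mu'(B(x_i,\delta))$, and apply Lemma \ref{lem:radius}(a). Given $(x_i,r_i)_{i\in I}$, each remaining summand has conditional $L_2$ norm at most $\lambda(2r_i+\bar R(x_i))$, by \eqref{eq:stop}. The conditional Minkowski inequality therefore gives
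\begin{equation}\label{eq:Z}
\|Z\|_2\le Ct_l\lambda^{-1/2}+C\lambda e_{l-1}+\lambda\|\mu\bar R\|_2\le C\Big(t_l\lambda^{-1/2}+\lambda e_{l-1}+\sum_sV_s\Big).
\end{equation}
Since $\sum_sV_s\le Ct_l$, the choice $\lambda=6$ proves the first claim.

For the second claim, $S_l$ is bounded, so $t_l\asymp2^{-l}$ and $2^ju_j=O(2^{-2(\zeta-1)j/3})$. The packing has length at most $\delta^{-1}\sum_s\rho_s^2\le C/\lambda$. Splitting the sum in \eqref{eq:short} at $2^j=\sqrt\lambda$ gives $2^l\sum_sV_s=O(\lambda^{-1/2}+\lambda^{-(\zeta-1)/3})$. Now take $\lambda=6\cdot2^{(\zeta-1)l/2}$ in \eqref{eq:Z}.
\end{proof}

\section{Proofs for the Upper Bounds}\label{app:upper}

\subsection{Centred kernel arrays}

\begin{proposition}[Bias and degenerate bounds]\label{prop:array}
Suppose Assumptions \ref{ass:ned} and \ref{ass:kernel}(a) hold. For each tuple $\bi$ of $k$ distinct indices in $[n]$, let $H_\bi$ be a kernel, not necessarily symmetric, that satisfies Assumption \ref{ass:kernel}(b) and $\int H_\bi\,dP_{i_1}\cdots dP_{i_k}=0$. Let $\bar H$ be the average of $H_\bi(W_\bi)$.
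\begin{enumerate}
\item[(a)] $|\E\bar H|\le C\Lambda_n/n$.
\item[(b)] Suppose also that the integral of each $H_\bi$ over any $k-1$ coordinates vanishes identically. Then $\|\bar H\|_{6/5}\le Cn^{-1}\sum_{2^l\le n}\Lambda_{2^l}$. This norm is $O(n^{-1})$ if $\nu_m=O(m^{-\zeta})$ with $\zeta>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $H_\bi^{[l]}:=H_\bi(W_\bi^{[l]})$ and $H_\bi^{[-1]}:=0$. Telescoping each tuple up to its own level gives
\[
\sum_\bi H_\bi^{[\infty]}=\sum_{\operatorname{level}(\bi)=-1}H_\bi^{[\infty]}+\sum_{2^l\le n}(\mathcal C_l+\mathcal D_l),
\]
where
\[
\mathcal C_l:=\sum_{\operatorname{level}(\bi)=l}\big(H_\bi^{[\infty]}-H_\bi^{[l]}\big),\qquad
\mathcal D_l:=\sum_{\operatorname{level}(\bi)\ge l}\big(H_\bi^{[l]}-H_\bi^{[l-1]}\big).
\]
The sum over level $-1$ has at most $Cn^{k-1}$ bounded terms.

An \emph{$l$-box} is a product $\mathbf I=I_1\times\cdots\times I_k$ of pairwise separated $l$-blocks. For $0\le l'\le\infty$, Assumption \ref{ass:kernel}(b) gives
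\begin{equation}\label{eq:box}
2^{-kl}\sum_{\bi\in\mathbf I\cap[n]^k}\big|H_\bi^{[l]}-H_\bi^{[l']}\big|\le C2^{-l}\sum_{a=1}^k\sum_{i\in I_a}\|W_i^{[l]}-W_i^{[l']}\|+C\sum F_{l,l'},
\end{equation}
where the last sum runs over pairs of blocks of $\mathbf I$ and over $q,q'\in\mathcal Q$.

\emph{Part (a).} The tuples of level $l$ are covered by at most $C(n/2^l)^{k-1}$ boxes, since two of the $k$ parent blocks are adjacent. By \eqref{eq:couple}, \eqref{eq:box} and Lemma \ref{lem:cross}(a),
\begin{equation}\label{eq:Cl}
\E|\mathcal C_l|\le Cn^{k-1}2^lu_l,\qquad\|\mathcal C_l\|_{6/5}\le Cn^{k-1}2^l\sqrt{e_lt_l}.
\end{equation}
Each kernel in $\mathcal D_l$ is evaluated at independent arguments with the correct laws, so $\E\mathcal D_l=0$. Finally, $\sum_{2^l\le n}2^lu_l=\sum_{2^l\le n}b_l^{2/3}S_l^{1/2}\le\Lambda_n$.

\emph{Part (b).} Write $\mathcal D_l=\sum_{\mathbf I}D_{\mathbf I}$, where $D_{\mathbf I}$ collects the tuples in $\mathbf I\cap[n]^k$. This variable depends only on the data of the blocks of $\mathbf I$. Suppose that $k-1$ blocks of $\mathbf I$ are separated from every block of $\mathbf I'$. Their data are mutually independent, and are independent of the data of the remaining block together with those of $\mathbf I'$. Integrating them out gives $\E[D_{\mathbf I}D_{\mathbf I'}]=0$.

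In every other pair of boxes, two blocks of $\mathbf I$ are equal or adjacent to blocks of $\mathbf I'$. There are at most $C(n/2^l)^{2k-2}$ such pairs. Cauchy--Schwarz and \eqref{eq:box} give $\|\mathcal D_0\|_2\le Cn^{k-1}$ and, for $l\ge1$,
\begin{equation}\label{eq:Dl}
\|\mathcal D_l\|_2\le Cn^{k-1}2^l\big(e_{l-1}+\sup\|F_{l,l-1}\|_2\big).
\end{equation}
By Lemma \ref{lem:cross}(b), the right-hand sides of \eqref{eq:Cl} and \eqref{eq:Dl} are at most $Cn^{k-1}\Lambda_{2^l}$. When $\zeta>1$, they are $O(n^{k-1}2^{-\varepsilon l})$ for some $\varepsilon>0$. Sum over $l$ and divide by $n(n-1)\cdots(n-k+1)$.
\end{proof}

\subsection{Proof of Theorems $1'$ and \ref{thm:upper}}

\paragraph{Parts (a) and (b)} Replace one argument $w$ by $w'$, and draw the others independently from their laws. By Assumption \ref{ass:kernel}(a), the pattern changes with probability at most $C\|w-w'\|$. Hence the functions $\varphi_{\bi,a}$ and $g_{n,i}$ are uniformly bounded and uniformly Lipschitz. Proposition \ref{prop:array} therefore applies, with a larger $K$, to
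\[
H_\bi(w_1,\ldots,w_k):=\varphi(w_1,\ldots,w_k)-\theta_\bi-\sum_{a=1}^k\varphi_{\bi,a}(w_a).
\]
By symmetry $\bar H=R_{n,k}$, and $\E R_{n,k}=\E U_{n,k}-\theta_n$. If $\nu_m=o(m^{-1/2})$, then $b_l=o(2^{l/2})$. Geometric summation gives first $\Lambda_{2^l}=o(2^{l/2})$ and then $\sum_{2^l\le n}\Lambda_{2^l}=o(\sqrt n)$.

\paragraph{Part (c)} By monotonicity, the summability condition is equivalent to $\omega_0<\infty$, where $\omega_j:=\sum_{l\ge j}2^{l/2}e_l$. It implies $\nu_m=o(m^{-1/2})$, so $R_{n,k}=o_p(n^{-1/2})$.

Write $g_i:=g_{n,i}(W_i)$ and $g_i^{[l]}:=g_{n,i}(W_i^{[l]})$. The differences $g_i^{[l+1]}-g_i^{[l]}$ are centred and $2^{l+1}$-dependent, with $L_2$ norm at most $Ce_l$. Hence, for every $A\subseteq[n]$,
\begin{equation}\label{eq:lin}
\Big\|\sum_{i\in A}(g_i-g_i^{[j]})\Big\|_2\le C(\#A)^{1/2}\omega_j .
\end{equation}
With $\sigma_{n,j}^2:=\V[n^{-1/2}\sum_ig_i^{[j]}]$, this gives $|\sigma_n-\sigma_{n,j}|\le C\omega_j$. Taking $j=0$ shows that $\sigma_n=O(1)$, and the stochastic order follows.

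If $\liminf_n\sigma_n>0$, then $\liminf_n\sigma_{n,j}>0$ for large $j$. A uniformly bounded, centred array with $m$-dependent rows of length $n$, $m$ fixed, obeys the CLT when the variance of its row sums is at least $cn$ (Orey, 1958). Apply this to $(g_i^{[j]})$, and let $j\to\infty$ using \eqref{eq:lin}.

Theorem \ref{thm:upper} is the case $k=2$, with $\mathcal Q$ consisting of the two coordinate maps. \qed

\section{Proofs for the Lower Bounds}\label{app:lower}
The process of Theorem \ref{thm:lower} is built in two steps. A finite coalescent first creates large clusters at a prescribed $L_2$ cost. Independent coalescents then supply successive digits of $X_i$, and the ties within each cluster are broken using $Y_i$.

\subsection{A stationary coalescent}
Fix $J\ge1$ and $1\ge\alpha_0\ge\cdots\ge\alpha_{J-1}>0$. Put $T_0=d_0=1$. For $0\le l<J$, let $d_{l+1}$ be the largest integer power of two not exceeding $(\alpha_l^22^{-l}T_l)^{1/3}$, and set
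\[
\beta_l:=2^ld_{l+1}/T_l,\qquad T_{l+1}:=(1+\beta_l)T_l .
\]
The numbers $y_l:=2^{-l}T_l$ satisfy $y_{l+1}=(y_l+d_{l+1})/2$. If $d_{l+1}\le d_l\le y_l$, then $d_{l+1}\le y_{l+1}\le y_l$, and hence $d_{l+2}\le d_{l+1}$. By induction, $(d_l)$ is non-increasing and $\beta_l\le1$. By definition, $\beta_ld_{l+1}^2\le\alpha_l^2$. Since $T_{l+1}\le2T_l$ and $T_{l+1}-T_l\ge\frac12(2^l\alpha_l)^{2/3}T_l^{1/3}$, concavity gives
\begin{equation}\label{eq:T}
T_{l+1}^{2/3}-T_l^{2/3}\ge\tfrac23T_{l+1}^{-1/3}(T_{l+1}-T_l)\ge\tfrac14(2^l\alpha_l)^{2/3}.
\end{equation}

Give each date $i\in\mathbb Z$ a mark $M_i$, uniform on $[0,1)$, and a height $L_i$ with $\Prob(L_i\ge l)=2^{-l}$ for $l\ge0$, all independently. An \emph{$l$-epoch} starts at a date of height at least $l$ and ends just before the next such date. Random epochs, rather than dyadic blocks, make the construction stationary, in the spirit of the markers of Keane and Smorodinsky (1977). Let $A_l(i)$ be the distance from $i$ back to the start of its $l$-epoch.

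Set $\pi_0(i):=i$, and write $\xi_i^l:=M_{\pi_l(i)}$. Let $\pi_{l+1}(i)$ be the earliest date $j$ in the $(l+1)$-epoch of $i$ such that $\xi_j^l$ and $\xi_i^l$ lie in the same dyadic cell of length $d_{l+1}$. An \emph{$l$-root} is a fixed point of $\pi_l$. By induction, $\pi_l(i)$ is an $l$-root, and it is determined by the innovations at dates $i-A_l(i),\ldots,i$. Each $l$-epoch has at most one $l$-root with its mark in any given cell of length $d_l$.

Flipping a fixed set of binary digits in all marks preserves their law and permutes the cells of each length. It therefore leaves each $\pi_l$ unchanged a.s. Hence, given the heights, $\xi_i^l$ is uniform, and $(1-\xi_i^l)_i$ has the same law as $(\xi_i^l)_i$.

\begin{lemma}[Cost and cluster size]\label{lem:coal}
Let $p_h:=\Prob(\pi_J(0)=\pi_J(h))$.
\begin{enumerate}
\item[(a)] The variable $\xi_i^J$ is within $L_2$-distance $4\sum_{l<J}\alpha_l\exp(-m/2^{l+5})$ of an $\mathcal F_{i,m}$-measurable variable.
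\item[(b)] $p_1>0$, and $\sum_{0\le h<2^{J+1}}p_h\ge2^{-8}\big(\sum_{l<J}(2^l\alpha_l)^{2/3}\big)^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (density of roots).} \emph{Layer $l$} of a date $i$ is the part of its $(l+1)$-epoch that precedes its $l$-epoch, with its marks and with its heights truncated at $l$. Each start of an $l$-epoch is independently the start of an $(l+1)$-epoch with probability $1/2$. The layers are thus independent of one another and of $M_i$. Layer $l$ consists of $N$ i.i.d.\ $l$-epochs, where $N$ is independent of them and $\Prob(N=s)=2^{-s-1}$ for $s\ge0$.

Let $O_l$ be the event that layer $l$ has no $l$-root with its mark in the $d_{l+1}$-cell of $M_i$. Date $i$ is an $l$-root exactly when $O_0,\ldots,O_{l-1}$ all occur. The claim is that
\begin{equation}\label{eq:root}
\Prob(i\text{ is an $l$-root}\mid M_i)=1/T_l .
\end{equation}
This is trivial for $l=0$. Suppose it holds at $l$. An $l$-epoch has mean length $2^l$. By the renewal-reward identity, its expected number of $l$-roots with marks in a given $d_{l+1}$-cell is $2^ld_{l+1}/T_l=\beta_l$. This number is zero or one. Hence $\Prob(O_l\mid M_i)=\E(1-\beta_l)^N=1/(1+\beta_l)$, which proves \eqref{eq:root} at $l+1$.

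\emph{Step 2 (an exponential weight).} Fix $l<J$, and put $z:=1+2^{-l-2}$. Then $(1-2^{-l-1})z\le1-2^{-l-2}$. Since $A_{l+1}(i)$ is geometric, $\E z^{A_{l+1}(i)}\le2$. Write $A_{l+1}(i)=\ell_0+\cdots+\ell_l$, where $\ell_j$ is the length of layer $j$. Since $\Prob(O_j\mid M_i)=\Prob(O_j)\ge1/2$,
\[
\E[\ind_{O_j}z^{\ell_j}\mid M_i]\le\Prob(O_j)+\E z^{\ell_j}-1\le\Prob(O_j)(\E z^{\ell_j})^2 .
\]
Independence of the layers gives
\begin{equation}\label{eq:tilt}
\E\big[\ind\{i\text{ is an $l$-root}\}z^{A_{l+1}(i)}\big]\le T_l^{-1}\big(\E z^{A_{l+1}(i)}\big)^2\le4/T_l .
\end{equation}

\emph{Step 3 (part (a)).} Put $\Delta_l:=\xi_i^{l+1}-\xi_i^l$, so that $|\Delta_l|\le d_{l+1}$. If $\Delta_l\ne0$, then $j:=\pi_{l+1}(i)$ is an $l$-root in layer $l$ of $i$. In that case $\max_{j<s\le i}L_s=l$, $A_{l+1}(i)=i-j+A_{l+1}(j)$, and $\xi_i^l$ lies in the $d_{l+1}$-cell of $M_j$.

For fixed $j$, condition on all heights and on the marks up to date $j$. On $\{\max_{j<s\le i}L_s=l\}$, the variable $\xi_i^l$ is still uniform. That event has probability at most $(1-2^{-l-1})^{i-j}$ and is independent of the innovations up to date $j$. Summing over $j$ and using \eqref{eq:tilt},
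\[
\E\big[\Delta_l^2z^{A_{l+1}(i)}\big]\le d_{l+1}^3\,\frac4{T_l}\sum_{h\ge1}(1-2^{-l-2})^h\le16\beta_ld_{l+1}^2\le16\alpha_l^2 .
\]
The variable $\Delta_l\ind\{A_{l+1}(i)\le m/2\}$ is $\mathcal F_{i,m}$-measurable. Its $L_2$-distance from $\Delta_l$ is at most $4\alpha_lz^{-m/4}\le4\alpha_l\exp(-m/2^{l+5})$. Since $\xi_i^J=M_i+\sum_{l<J}\Delta_l$, part (a) follows.

\emph{Step 4 (part (b)).} Dates $0$ and $1$ merge at the first level with positive probability, so $p_1>0$. Let $m:=2^J$, and let $N^*$ count the dates $i\in[2m]$ with $\pi_J(i)\ge1$. For $i>m$, a $J$-epoch starts in $[i]$ with probability at least $1/2$, so $\E N^*\ge m/2$.

By Cauchy--Schwarz, $(N^*)^2$ is at most the number of $J$-roots in $[2m]$ times the number of ordered pairs in $[2m]^2$ with a common root. A second application of Cauchy--Schwarz, together with \eqref{eq:root}, gives
\[
\frac{m^2}4\le\frac{2m}{T_J}\cdot4m\sum_{0\le h<2m}p_h .
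\]
The sum is therefore at least $T_J/32$, and \eqref{eq:T} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:main}
Rescale so that $a_1=1$, and define $b_l$ and $S_l$ from $(a_m)$. Potter's bounds for regularly varying sequences give
\begin{equation}\label{eq:potter}
c(m'/m)^{2\zeta}\le a_m/a_{m'}\le C(m'/m)^{\zeta/2}\qquad(m'\le m).
\end{equation}
Monotonicity gives $b_{l+1}\le2b_l$, and hence $S_{l+1}\le3S_l$.

\paragraph{Scales.} Fix a large constant $\vartheta$, and put $J_0:=0$. If $S_l\to\infty$, let $J_s$ be the least $J$ with $S_J\ge\vartheta S_{J_{s-1}}$. Otherwise let $J_s:=s\lceil\log_3\vartheta\rceil$. In both cases $J_s-J_{s-1}\ge\log_3\vartheta$. With $n_s:=2^{J_s}$, \eqref{eq:potter} gives $a_{n_s}\le a_{n_{s-1}}/12$ once $\vartheta$ is large. Starting from $\delta_1:=1$, one can therefore choose powers of two $N_s\ge2$ such that
\[
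\delta_{s+1}:=\delta_s/(6N_s)\in(a_{n_s}/2,\,a_{n_s}].
\]

\paragraph{The process.} Let the $Y_i$ be i.i.d.\ uniform, and put $\kappa_i:=\kappa(Y_i)$, where the colouring $\kappa:[0,1]\to\{0,1,2\}$ is chosen below. For each stage $s\ge1$, run an independent coalescent with $J=J_s$ and $\alpha_l=\min(1,a_{2^l}/\delta_s)$. Write $\pi^{(s)}$, $\xi^{(s)}$ and $p_h^{(s)}$ for its $\pi_J$, $\xi^J$ and $p_h$. Take further independent variables $V_i^{(s)}$, uniform on $\{0,1,2\}$, and $\epsilon_i^{(s)}$, uniform on $\{0,1\}$. Define
\[
Z_i^{(s)}:=6\lfloor N_s\xi_i^{(s)}\rfloor+2\Big(\big(V^{(s)}_{\pi^{(s)}(i)}+\kappa_i\big)\bmod3\Big)+\epsilon_i^{(s)},\qquad X_i:=\sum_{s\ge1}\delta_{s+1}Z_i^{(s)} .
\]
Then $W_i=(X_i,Y_i)$ is a fixed function of the present and past i.i.d.\ innovations, so it is stationary and ergodic. Given $\mathbf Y:=(Y_j)_j$, the digits $Z_i^{(s)}$, $s\ge1$, are independent and uniform on $\{0,\ldots,6N_s-1\}$. Thus $X_i$ is uniform and independent of $\mathbf Y$. The bits $\epsilon_i^{(s)}$ exclude ties.

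\paragraph{Approximation rate.} The difference $\delta_{s+1}Z_i^{(s)}-\delta_s\xi_i^{(s)}$ is at most $6a_{n_s}$ in absolute value. It is determined by $\mathcal F_{i,m}$ on $\{A_{J_s}(i)\le m/2\}$, an event whose complement has probability at most $\exp\{-m/(2n_s)\}$. By Lemma \ref{lem:coal}(a) and \eqref{eq:potter}, the $s$-th term of $X_i$ is within $L_2$-distance
\[
6\sum_{l\le J_s}a_{2^l}\exp(-m/2^{l+5})\le Ca_m\min(1,n_s/m)
\]
of an $\mathcal F_{i,m}$-measurable variable. Sum this bound up to the first stage $s$ with $n_s\ge m$. All later terms of $X_i$ add up to at most $\delta_{s+1}\le a_m$. Hence Assumption \ref{ass:ned} holds with $\nu_m=Ca_m$.

\paragraph{Expected signs.} Let $\chi(x)$ equal $0$, $1$ or $-1$ according as $x\equiv0$, $1$ or $2\pmod3$. Fix dates $i\ne j$, put $h:=|i-j|$, and condition on $\mathbf Y$. The sign of $Z_i^{(s)}-Z_j^{(s)}$ is decided by the first of the three components at which the two digits differ.

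The first component contributes zero in expectation, by reflection symmetry. The last contributes zero by symmetry of the bits. The middle one contributes zero if the two roots differ, because it then compares independent uniform variables. If the roots coincide, it contributes $\chi(\kappa_i-\kappa_j)/3$, since adding one modulo three raises two of the three values and lowers the other.

The sign of $X_i-X_j$ is a.s.\ that of the first non-zero digit difference. Independence of the stages gives
\begin{equation}\label{eq:sign}
\E[\sign(X_i-X_j)\mid\mathbf Y]=\gamma_h\,\chi(\kappa_i-\kappa_j),\qquad\gamma_h:=\frac13\sum_{s\ge1}p_h^{(s)}\prod_{r<s}w_h^{(r)} .
\end{equation}
Here $w_h^{(r)}$ is the conditional probability that $Z_i^{(r)}=Z_j^{(r)}$ when $\kappa_i\ne\kappa_j$. It equals one sixth of the probability that the first components agree and the roots differ, so it is non-random. If a $J_r$-epoch starts after the earlier date and no later than the other, the roots differ and the first components are independent and uniform. Therefore $w_h^{(r)}\ge\{1-\exp(-h/n_r)\}\delta_{r+1}/\delta_r$. For $h\ge n_{s-1}$, it follows that
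\[
\prod_{r<s}w_h^{(r)}\ge\delta_s\prod_{j\ge0}\{1-\exp(-2^j)\}\ge\delta_s/2 .
\]

Suppose $S_l\to\infty$. For $J_{s-1}\le l<J_s$, the parameters of stage $s$ satisfy $\delta_s\alpha_l\ge a_{2^l}/2$. Also $\delta_sn_{s-1}\le b_{J_{s-1}}$. Lemma \ref{lem:coal}(b) now gives
\begin{align*}
6\sum_{n_{s-1}\le h<2n_s}\gamma_h&\ge\delta_s\Big(\sum_{0\le h<2n_s}p_h^{(s)}-n_{s-1}\Big)\ge2^{-9}\Big(\sum_{J_{s-1}\le l<J_s}b_l^{2/3}\Big)^{3/2}-b_{J_{s-1}}\\
&\ge\Big\{2^{-9}\big(\tfrac13-\tfrac1\vartheta\big)^{3/2}-\vartheta^{-3/2}\Big\}S_{J_s}^{3/2}.
\end{align*}
The factor in braces is positive for large $\vartheta$. If $4n_s\le n<4n_{s+1}$, then $\Lambda_n(a)\le(9\vartheta S_{J_s})^{3/2}$. Hence
\begin{equation}\label{eq:gamma}
\bar\gamma_n:=\frac1{n(n-1)}\sum_{i\ne j}\gamma_{|i-j|}\ge\frac1n\sum_{1\le h\le n/2}\gamma_h\ge\frac{c\Lambda_n(a)}n .
\end{equation}
If $n<4n_1$ or $(S_l)$ is bounded, \eqref{eq:gamma} follows from $\gamma_1>0$.

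\paragraph{Part (a)} The colouring uses the classical non-transitive triples from the $3\times3$ magic square (see Gardner, 1974). Number the ninths of $[0,1]$ from left to right. Let $\kappa$ equal $2$ on ninths $\{2,4,9\}$, $1$ on $\{1,6,8\}$, and $0$ on $\{3,5,7\}$. A draw of colour $x+1\pmod 3$ exceeds an independent draw of colour $x$ with probability $5/9$. Thus
\[
\E[\chi(\kappa_1-\kappa_2)\sign(Y_1-Y_2)]=\tfrac23\cdot\tfrac19 .
\]
By \eqref{eq:sign}, $\E U_{n,2}=\frac2{27}\bar\gamma_n$, and \eqref{eq:gamma} proves (a).

\paragraph{Part (b)} If $\zeta<1$, then $b_{l+1}/b_l\to2^{1-\zeta}>1$, so $\sum_{2^l\le n}\Lambda_{2^l}\asymp\Lambda_n\asymp na_n$. If $\zeta>1$, then $\Lambda_n\asymp1$ and $a_m=O(m^{-\zeta'})$ for some $\zeta'>1$. In both cases, Theorem \ref{thm:upper}(b) and part (a) give $\|R_{n,2}\|_{6/5}\le C\,\E R_{n,2}$. The claim follows from H\"older's inequality in the form
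\[
\tfrac12\E R_{n,2}\le\|R_{n,2}\|_{6/5}\,\Prob\big(R_{n,2}\ge\tfrac12\E R_{n,2}\big)^{1/6}.
\]

\paragraph{Part (c)} Each triple sums to $15$, so $\E[Y_i\mid\kappa_i]=1/2$. Condition on all colours and all stage innovations, which together determine every $X_i$. The variables $2Y_i-1$ remain independent and centred. Hence $(2X_i-1)(2Y_i-1)$ is a stationary ergodic martingale difference sequence with variance $1/9$. Such sequences obey the CLT (Billingsley, 1961).

For $a_m=m^{-1/2}$, Theorem \ref{thm:upper}(b) shows that $\sqrt n\,U_{n,2}$ is bounded in $L_{6/5}$. It is therefore tight and uniformly integrable, and its mean is at least $c$ by part (a). \qed

\subsection{Proof of Theorem \ref{thm:sum}}\label{app:gauss}
Replace $a_m$ by $\min(a_m,m^{-1/2})$. This preserves the divergence of $\sum_l2^{l/2}a_{2^l}$, which is equivalent to that of $\sum_ma_m/\sqrt m$. For $2^l\le j<2^{l+1}$, put $c_j:=2^{-l/2}(a_{2^{l+2}}-a_{2^{l+3}})$. Then $0\le c_j\le1/j$, and
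\[
\Big(\sum_{j>m/2}c_j^2\Big)^{1/2}\le\sum_{l:\,2^{l+2}>m}(a_{2^{l+2}}-a_{2^{l+3}})\le a_m .
\]
Writing each $a_{2^{l+2}}$ as a sum of such differences gives $\sum_l2^{l/2}a_{2^{l+2}}\le C\sum_jc_j$, so $\sum_jc_j=\infty$.

Let $(X_i,\eta_i,\epsilon_i)$ be i.i.d.\ standard normal vectors, and define
\[
G_i:=\sum_{j\ge1}c_j\epsilon_{i-j},\qquad Y_i:=G_iX_i+\eta_i .
\]
Assumption \ref{ass:ned} holds with $\nu_m=a_m$. The marginal and conditional density claims hold because $X_i$, respectively $\eta_i$, is a standard normal summand independent of the other summands and of the conditioning variables. The law of $W_i$ is invariant under $y\mapsto-y$, so $\theta_n=0$.

Let $g$ be the first-order projection, and put $v:=\V[G_0]>0$. For independent copies $(X_a',Y_a',G_a')$, $a\in[k]$, and $2\le b\le k$, conditional normality gives
\begin{equation}\label{eq:gauss}
\E\Big[\sign(Y_1'-Y_b')\sum_aG_a'\,\Big|\,X_1',\ldots,X_k'\Big]=\frac{\sqrt{2/\pi}\,v\,(X_1'-X_b')}{\{2+v(X_1'^2+X_b'^2)\}^{1/2}} .
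\end{equation}
Take $k=b=2$, multiply by $\sign(X_1'-X_2')$, and integrate. This shows that $\beta:=\E[g(W_0)G_0]/v>0$. Write
\[
g(W_i)=\{g(W_i)-\E[g(W_i)\mid G_i]\}+f(G_i)+\beta G_i ,
\]
where $f(G_i)$ is square-integrable and orthogonal to $1$ and $G_i$.

The terms in braces are bounded and uncorrelated. The Hermite expansion of $f$ starts at degree two, so the lag-$h$ covariance of $f(G_i)$ is $O(\operatorname{Cov}(G_0,G_h)^2)$. This is summable, because $c_j\le1/j$ gives $\operatorname{Cov}(G_0,G_h)=O(h^{-1}\log h)$. Theorem \ref{thm:upper}(b) with $\nu_m=m^{-1/2}$ gives $R_{n,2}=O_p(n^{-1/2})$. Consequently
\[
\sqrt n\,U_{n,2}=2\beta n^{-1/2}\sum_{i=1}^nG_i+O_p(1).
\]
The normalised sum is centred Gaussian, and its variance tends to $(\sum_jc_j)^2=\infty$. \qed

\subsection{Proof of Theorem $2'$}
In Section \ref{app:main}, use the colouring $\kappa(y):=\ind\{y>1/2\}$. By \eqref{eq:sign},
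\[
\E U_{n,3}=3\bar\gamma_n\,\E[(\kappa_1-\kappa_2)\sign(Y_1-Y_3)]=\tfrac34\bar\gamma_n .
\]
Parts (a) and (b) follow as before, with Theorem $1'$ in place of Theorem \ref{thm:upper}.

In Section \ref{app:gauss}, take $k=b=3$ in \eqref{eq:gauss} and multiply by $\sign(X_1'-X_2')$. Integrating out $X_2'$ replaces this factor by $2\Phi(X_1')-1$, where $\Phi$ is the standard normal distribution function. Symmetrising in $(X_1',X_3')$ then replaces it by $\Phi(X_1')-\Phi(X_3')$. The resulting integrand is positive a.s., so $\beta>0$ again. The rest of the argument is unchanged. \qed

\section{Proof for Feasible Inference}\label{app:hac}
Write $h:=h_n$. For $y\in\mathbb R^n$, extended by zero outside $[n]$, define the seminorm $|y|_h$ by
\[
|y|_h^2:=\frac1{nh}\sum_{s\in\mathbb Z}\Big(\sum_{i=s+1}^{s+h}y_i\Big)^2\le\frac hn\sum_{i=1}^ny_i^2 .
\]
Then $\hat\sigma_n=|\hat g|_h$. The vectors $g$ and $g^{[j]}$ are those in \eqref{eq:lin}.

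\paragraph{Feasible-to-oracle gap.} One has $\hat g_i-g_i=\bar E_i-(U_{n,k}-\theta)$, where $\bar E_i$ is the average of
\[
E_\bi:=\varphi(W_\bi)-\theta-\varphi_{\bi,1}(W_i)
\]
over tuples with $i_1=i$. Thus $n^{-1}\sum_i\bar E_i^2$ is an average of bounded products $E_\bi E_{\bi'}$ with $i_1=i_1'$. A fraction $O(1/n)$ of these pairs of tuples share a further index. Every other product is a comparison kernel of order $2k-1$ with mean zero under the product law.

Proposition \ref{prop:array}(a) gives $n^{-1}\sum_i\E\bar E_i^2\le C\Lambda_n/n$. Since $U_{n,k}-\theta=O_p(n^{-1/2})$, it follows that $|\hat g-g|_h^2=O_p(h\Lambda_n/n)=o_p(1)$.

\paragraph{The oracle term.} Applying \eqref{eq:lin} to each window gives $\E|g-g^{[j]}|_h^2\le C\omega_j^2$. For fixed $j$, the array $g^{[j]}$ is bounded, centred and $2^j$-dependent. Hence $\E|g^{[j]}|_h^2=\sigma_{n,j}^2+O(1/h)$. Its window sums have fourth moments $O(h^2)$ and are $(h+2^j)$-dependent, so $\V[|g^{[j]}|_h^2]=O(h/n)$. Since $\Lambda_n\ge1$, one has $h/n\to0$, and therefore $|g^{[j]}|_h-\sigma_{n,j}\xrightarrow{p}0$.

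\paragraph{Assembly.} The triangle inequality gives
\[
|\hat\sigma_n-\sigma_n|\le|\hat g-g|_h+|g-g^{[j]}|_h+\big||g^{[j]}|_h-\sigma_{n,j}\big|+C\omega_j .
\]
Let $n\to\infty$ and then $j\to\infty$. Since $\sigma_n=O(1)$, Theorem \ref{thm:hac} follows. \qed

\end{document}
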